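# How many clients can a protected global observation serve? A square-root law for personalized vertical-horizontal federated learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In vertical-horizontal federated learning (VHFL), a central agency holds one global observation per time slot, and $N$ clients hold local features and labels for the same slot. The observation should help every client while remaining confidential. We determine how the required number of slots $T$ grows with $N$, for every class of binary classifiers on countable feature spaces. In our model, the clients compete on average with their own best classifiers. The global training observations must be differentially private against all clients together, while local records are unprotected and computation is unrestricted.

Fix small accuracy and privacy parameters and take $\delta$ of order $T^{-3}$. If the VC dimension is infinite, or the Littlestone dimension at fixed local features is unbounded, no $T$ suffices. Otherwise $T$ is of order $\sqrt{\min\{N,u\}}$, up to a logarithmic factor and constants depending on these two dimensions. Here $u$ is a combinatorial parameter that counts how many independent bits of the observation the class can examine. Thus every class needs either boundedly many slots, about $\sqrt N$ slots, or infinitely many. The bound is attained with one upload from $O(u)$ randomly chosen clients and one broadcast. If at most $\min\{N,u\}/16$ clients, chosen independently of the data, upload, then the required number of slots is at least linear in $\min\{N,u\}$.

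## I. Introduction

Devices in a network see only their own surroundings, while the quantities they predict often depend on the whole system. A network center usually records this wider state but cannot publish it. Horizontal federated learning [2] leaves such information unused, and vertical federated learning [3] combines features held by different parties. Wan et al. [1] joined the two in VHFL, where the center processes its observation and shares only the result. They proved convergence bounds and reported better traffic prediction, but did not quantify the protection of the global data.

One feature of this system sets it apart from ordinary private learning: *the same global observation enters the training data of every client*. If the clients have different tasks and receive different models, each model reveals something about that observation. The standard remedy is to split the privacy budget among the clients, which multiplies the required data by about $\sqrt N$.

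Several questions follow. For which model classes can a protected global observation be used at all? Must the cost keep growing as clients join? How many clients have to take part in training?

In this paper, we answer these questions for binary classification. The main idea is that a private model need not be trained for every client. The center trains models for a small random set of clients. The others choose their models so that their average loss is almost as small as that of the trained clients, *whatever the global observations may be*. This choice does not use the true observations, so it costs no privacy. A ghost-sample argument shows that it is always possible.

### A. Related works

Learning with only some features protected was studied in [5]–[7] for linear, convex and recommendation models. The authors of [8] studied minimax rates for private vertical linear regression. These works do not characterize general classes.

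The closest problem is the private learning of many concepts from shared examples, studied by Bun, Nissim and Stemmer [9]. There the labels are protected too, and the cost grows polynomially in the number of concepts even for very simple classes. When labels need no protection, private multiplicative weights [10] can be run on pairs consisting of a slot and an observation (compare [7]). This gives bounds polylogarithmic in $N$ and in the sizes of the class and the observation space. Those bounds are vacuous for infinite spaces and do not identify the classes for which growth in $N$ is necessary.

For a single learner with fully protected examples, learnability is equivalent to finite Littlestone dimension [11], [12]. The sample bounds were improved in [13], [14] and made nearly linear in that dimension by Moran and Yan [15]. Stemmer and Tsfadia [16] showed that this dependence cannot be avoided even at constant VC dimension. Learning with complete public examples was studied in [17].

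We borrow several tools. Our single-client learner uses the irreducibility and minimax ideas of [13], [14] and the public-cover idea of [17]. Its selection lemma has the same order as the bound in [15], and we claim no improvement for ordinary private learning. Our lower bounds use fingerprinting [18]–[20] and an information argument in the style of [21]. The client-side step uses leave-one-out symmetry [22] and resembles minimax prediction from unlabeled data [23].

### B. Contributions

1. We give a training procedure that transfers a private single-client learner to any number of clients, for any bounded loss. Its privacy cost depends only on the number of sampled clients (Theorem 1).
2. For every binary class on countable feature spaces, we determine the dependence of the sample complexity on $N$ up to a logarithmic factor. This holds for the personalized agnostic benchmark, with only the global observations protected. The effective number of clients is $\min\{N,u\}$ (Theorems 2 and 3, Corollary 1).
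3. At fixed accuracy, we show that on the order of $\min\{N,u\}$ uploading clients are sufficient and, under data-independent selection, necessary for the square-root law (Theorem 4).

## II. VHFL with a Protected Global Observation

### A. Problem formulation and system model

Let $X$ and $Z$ be countable spaces of local features and global observations, and let $H\subseteq\{0,1\}^{X\times Z}$ be the model class. For example, $H$ may consist of split models $h_w(h_{w_0}(z),x)$ as in [1].

In slot $t\le T$, the center observes $z_t$, and client $j\le N$ observes a record $(x_{tj},y_{tj})\in X\times\{0,1\}$. The slots are i.i.d. from an unknown distribution, with arbitrary dependence inside a slot. Write $S_j=(x_{tj},z_t,y_{tj})_{t\le T}$. The risk and empirical risk of client $j$ are

$$R_j(f)=\Pr[f(x_{1j},z_1)\ne y_{1j}],\qquad \hat R_j(f)=\frac1T\sum_t \mathbf 1[f(x_{tj},z_t)\neq y_{tj}].$$

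The clients have known weights $q_j\ge0$ summing to one.

**Definition 1.** An *$\alpha$-learner* outputs classifiers $f_1,\dots,f_N$, not necessarily in $H$, such that for every distribution

$$\mathbb E\sum_j q_j\Big(R_j(f_j)-\inf_{h\in H}R_j(h)\Big)\le\alpha .$$

**Definition 2** (cf. [4], [7]). Two data sets are *neighbors* if their local records are identical and their global observations differ in one slot. A randomized output $M$ is *$(\epsilon,\delta)$-private* if $\Pr[M(S)\in E]\le e^\epsilon\Pr[M(S')\in E]+\delta$ for all neighbors $S,S'$ and events $E$. For a learner, $M$ includes all $N$ classifiers and everything the center sends.

**Remark 1.** The guarantee holds even if all clients collude. It covers the training observations, but neither the local records nor observations used later for inference.

The benchmark in Definition 1 is personalized. If the clients compete only with the best common model, as in [1], then $N$ drops out. One keeps in each slot the record of a single client drawn from $q$ and applies the case $N=1$. The dependence on $N$ studied here is therefore the price of serving heterogeneous tasks.

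Throughout, $0<\alpha\le1/32$, $0<\epsilon\le1$ and $0<\delta<1$. The letter $C$ denotes absolute constants.

### B. Background technique

We use the following published results. We write $\mathrm{Ldim}$ for the Littlestone dimension, with $\mathrm{Ldim}(\emptyset)=-1$.

**(F1) Composition [24].** Run $K$ independent mechanisms, each $(\epsilon_0,\delta_0)$-private, where $\epsilon_0=\epsilon/\sqrt{8K\ln(2/\delta)}$ and $\delta_0=\delta/(2K)$. Their joint output is $(\epsilon,\delta)$-private.

**(F2) Uniform convergence [25].** For a set system of VC dimension at most $v\geq1$, the Rademacher average and the expected uniform deviation on $m$ points are at most $C\sqrt{v/m}$. Its pairwise symmetric differences have VC dimension at most $Cv$, and its dual system has finite VC dimension [26].

**(F3) Relative deviations [27].** For such a system, let $\hat P$ be the empirical law of $m\ge Cv\gamma^{-1}\ln(2/\gamma)$ samples from $P$. With probability at least $1-\gamma$, every set $A$ in the system satisfies $P(A)\le2\hat P(A)+\gamma$.

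**(F4) Online learning [28].** The Littlestone dimension equals the optimal mistake bound. If $\mathrm{Ldim}(V)\le r$ with $r\geq0$, then at each point some label restricts $V$ to a class of dimension at most $r-1$.

**(F5) Private learning [11].** There is $c_1>0$ with the following property. Suppose a learner for a class $G$ uses $n$ examples and is $(0.1,\,c_1/(n^2\ln n))$-differentially private with respect to entire examples. Suppose also that it has error at most $1/16$ with probability at least $15/16$ on every realizable distribution. Then $n=\Omega(\log^*\mathrm{Ldim}(G))$.

### C. Training by loss matching

Let $\mathcal A$ be a private single-client learner with outputs in $H$. Fix a reference model $h_0\in H$, and let $l$ be the loss, which is the 0–1 loss unless stated otherwise. Define

$$\lambda_{tj}(h,z)=l(h(x_{tj},z),y_{tj})-l(h_0(x_{tj},z),y_{tj}).$$

Anyone who holds the records of client $j$ can evaluate this function at a hypothetical observation $z$.

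**Algorithm 1** (parameters $K$ and $\xi>0$).

*At the center:*

1. Draw $K$ *anchors* $i_1,\dots,i_K$ and $K-1$ *peers*, all independently from $q$. Collect their records.
2. Compute $\hat h_a=\mathcal A(S_{i_a})$ independently for $a=1,\dots,K$.
3. Broadcast these models and the collected local records.

*At each client $j$:*

4. Insert $j$ at a uniformly random position in the list of peers, obtaining $(j_1,\dots,j_K)$.
5. Choose $(h_1,\dots,h_K)\in H^K$ within $\xi$ of the infimum of
$$\Psi(h_1,\dots,h_K)=\frac1T\sum_{t=1}^T\ \sup_{z\in Z}\ \frac1K\sum_{a=1}^K\big[\lambda_{tj_a}(h_a,z)-\lambda_{ti_a}(\hat h_a,z)\big].\tag{1}$$
All clients use the same fixed rule. It sees the anchor data and the ordered list of records, but not the position of $j$.
6. Output the model at the position of $j$ as $f_j$.

The true observations are used only in step 2. A client that is neither an anchor nor a peer transmits nothing.

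## III. Sample Complexity Analysis

### A. Basic definitions

Three parameters govern the problem. The first is the VC dimension $v$ of $H$. The second is

$$\ell=\sup_{x\in X}\mathrm{Ldim}(H_x),\qquad H_x=\{h(x,\cdot):h\in H\}.$$

The third controls the effect of sharing.

**Definition 3.** The *observation dimension* $u$ is the supremum of all $k$ for which there are $x_1,\dots,x_k\in X$ and $h_1,h_1',\dots,h_k,h_k'\in H$ such that

$$z\mapsto\big(\mathbf 1[h_i(x_i,z)>h_i'(x_i,z)]\big)_{i\le k}$$

maps $Z$ onto $\{0,1\}^k$. The *effective number of clients* is $N_e=\min\{N,u\}$.

**Remark 2.** The parameter $u$ is a dual VC dimension, and $u\le\log_2|Z|$. If $u=0$, differences between models do not depend on $z$, so the observation is not needed for training. We assume $u\ge1$, which implies $v,\ell\ge1$.

### B. Sample complexity bounds

For independent uniform signs $\sigma_a$, put

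$$\mathfrak R_K=\sup_{(x_a,y_a,h_a)_{a\le K}}\mathbb E_\sigma\sup_{z\in Z}\frac1K\sum_{a=1}^K\sigma_a\big[l(h_a(x_a,z),y_a)-l(h_0(x_a,z),y_a)\big].$$

**Theorem 1.** *Let $l$ be any loss with values in $[0,1]$, and let $\hat R_j$ be the corresponding empirical risk. Let $\mathcal A$ have a countable range contained in $H$. For every $N$ and every data set, Algorithm 1 satisfies*

$$\mathbb E\sum_jq_j\hat R_j(f_j)\le\sum_jq_j\,\mathbb E\hat R_j(\mathcal A(S_j))+2\mathfrak R_K+\xi .$$

*The broadcast and all $N$ models depend on the global observations only through $K$ runs of $\mathcal A$.*

The proof is in Appendix A. Thus $N$ clients obtain nearly the average accuracy of $N$ private trainings at the privacy cost of $K$. For classification, $\mathfrak R_K\le C\sqrt{u/K}$, which leads to the next result.

**Theorem 2.** *Suppose $v,\ell<\infty$. For all $N$ and $q$, an $(\epsilon,\delta)$-private $\alpha$-learner exists whenever*

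$$T\ge C\,\frac{v\ell\sqrt{N_e}}{\alpha^3\epsilon}\,\ln\frac1\alpha\;\ln^{3/2}\frac{v\ell N_e}{\alpha\delta}.\tag{2}$$

*It uses one broadcast and one upload from at most $\min\{N,Cu/\alpha^2\}$ clients, chosen independently of the data.*

The proof is in Appendix B. The converse holds for every class and every protocol, even if the center is given all local records.

**Theorem 3.** *Let $q_j=1/N$, and suppose an $(\epsilon,\delta)$-private $\alpha$-learner uses $T$ slots.*

*(a) We have*
$$T\ge\frac{\sqrt{N_e}}{256\,\alpha\,(\epsilon+2\delta\sqrt{N_e})}.$$

*(b) There is an absolute constant $c_0\in(0,1/256)$ such that, if $\alpha\le10^{-4}$, $\epsilon\le0.1$ and $\delta\le c_0T^{-3}$, then $v<\infty$ and $\ell<\infty$.*

The proof is in Appendix C.

**Corollary 1.** *Fix $\alpha\le10^{-4}$ and $\epsilon\le0.1$, and use equal weights. Let $T^*(N)$ be the least $T$ for which an $(\epsilon,c_0T^{-3})$-private $\alpha$-learner exists. If $v=\infty$ or $\ell=\infty$, then $T^*(N)=\infty$ for every $N$. Otherwise*

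$$\frac{\sqrt{N_e}}{512\,\alpha\epsilon}\le T^*(N)\le C_{v,\ell,\alpha,\epsilon}\,\sqrt{N_e}\,\ln^{3/2}(2N_e).$$

*In particular, for finite $v$ and $\ell$, $T^*(N)$ is bounded if $u<\infty$ and is $\tilde\Theta(\sqrt N)$ if $u=\infty$.*

*Proof.* The first claim is Theorem 3(b), and the upper bound follows from (2). If $2\delta\sqrt{N_e}>\epsilon$, then Theorem 3(a) gives $T\ge1/(1024\alpha\delta)>T^3$, which is impossible. Hence $2\delta\sqrt{N_e}\le\epsilon$, and Theorem 3(a) gives the lower bound. ∎

No class therefore has a growth rate such as $\log N$ or $N^{1/4}$. Up to the logarithm, the cost follows the composition bound until $N$ reaches $u$, and then it stops growing. We do not claim that the dependence on $v$, $\ell$ and $\alpha$ in (2) is optimal.

## IV. Participation Analysis for VHFL Implementation

Uplink capacity and packet loss limit how many clients reach the center [1]. Theorem 2 needs only $O(u/\alpha^2)$ of them, regardless of $N$. We now show that this order in $u$ is necessary.

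A *$K$-participant protocol* selects at most $K$ clients, possibly at random but independently of the data. The center receives their complete records and sends an $(\epsilon,\delta)$-private broadcast of any length. Each client then computes its model from the broadcast, its own records and its own coins.

**Theorem 4.** *Let $q_j=1/N$. If a $K$-participant protocol with $K\le N_e/16$ is an $\alpha$-learner, then*

$$T\ge\frac{N_e}{128\,(1+\delta N_e)} .$$

*In particular, $T\ge N_e/256$ when $\delta\le c_0T^{-3}$.*

The proof is in Appendix D. For fixed $v,\ell,\alpha,\epsilon$, participation thus has a threshold at $K=\Theta(N_e)$. Below it, the number of slots is at least linear in $N_e$. Above it, about $\sqrt{N_e}$ slots suffice, and more uploads cannot improve this order.

## V. Examples

**A. Clients that read separate entries.** Let $X=\{1,\dots,p\}$ and $Z=\{0,1\}^p$, and let $H$ consist of the two models $z_x$ and $1-z_x$. Then $v=\ell=1$ and $u=p$, so $T^*(N)=\tilde\Theta(\sqrt{\min\{N,p\}})$. If $X=\mathbb N$ and $Z$ consists of all finitely supported binary sequences, then $u=\infty$. A class with only two models then needs about $\sqrt N$ slots.

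**B. Models linear in the global features.** Suppose $Z\subseteq\mathbb Q^p$ and each $h(x,\cdot)$ is a halfspace, with arbitrary dependence on $x$. For $k\ge p$, a family of $2k$ affine functions has at most $(Ck/p)^p$ sign patterns, so $u=O(p)$. Whenever $v$ and $\ell$ are finite, the cost therefore stops growing at $N=O(p)$.

**C. Prefix rules.** Let $Z$ be the set of finite binary strings and $X=\mathbb N$. For an infinite binary sequence $\theta$, let $h_\theta(x,z)=1$ if $z$ begins with the first $x$ symbols of $\theta$.

For fixed $x$, distinct positive sets are disjoint, so $\ell=1$. The sets of parameters labeling two given points positively are nested or disjoint, so $v=1$. The positive sets in $Z$ are also nested or disjoint, so $2k$ of them cut $Z$ into at most $2k+1$ parts. This gives $u\le2$.

A bounded number of slots therefore serves any number of clients. Yet $\mathrm{Ldim}(H)=\infty$, since $\theta$ can be queried one symbol at a time. By (F5), even one client could not learn this class if entire examples had to be protected.

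## VI. Conclusion

We determined how the data needed for personalized binary classification with a private global observation depends on the number of clients. The VC dimension and the Littlestone dimension at fixed local features decide whether learning is possible. The observation dimension decides when further clients stop adding cost and how many must upload. The results are statistical, and the optimization in (1) need not be efficient. Efficient implementations, protection of the participants' records, and the optimal dependence on $v$, $\ell$ and $\alpha$ remain open.

## Appendix A. Proof of Theorem 1

Steps 1 and 3–6 do not read the global observations, which proves the last assertion.

Fix the data set and write

$$\Lambda_j(h)=\frac1T\sum_t\lambda_{tj}(h,z_t)=\hat R_j(h)-\hat R_j(h_0).$$

Draw a client $j$ from $q$, independently of the center's choices. The list $(j_1,\dots,j_K)$ formed by this client is i.i.d. from $q$. The client's position is uniform and independent of the list and of the anchors' data and models. Since the rule in step 5 does not see the position,

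$$\mathbb E\sum_jq_j\Lambda_j(f_j)=\mathbb E\frac1K\sum_a\Lambda_{j_a}(h_a).$$

Substituting the true $z_t$ into each supremum in (1) gives

$$\frac1K\sum_a\Lambda_{j_a}(h_a)\le\frac1K\sum_a\Lambda_{i_a}(\hat h_a)+\inf\Psi+\xi .\tag{3}$$

To bound $\inf\Psi$, let $\tilde h_a=\mathcal A(S_{j_a})$ be independent runs that exist only in the analysis. The $2K$ pairs $(j_a,\tilde h_a)$ and $(i_a,\hat h_a)$ are i.i.d. Exchanging the two pairs with index $a$ preserves their joint law, so we may insert independent signs:

$$\mathbb E\inf\Psi\le\mathbb E\Psi(\tilde h_1,\dots,\tilde h_K)=\frac1T\sum_t\mathbb E\sup_z\frac1K\sum_a\sigma_a\big[\lambda_{tj_a}(\tilde h_a,z)-\lambda_{ti_a}(\hat h_a,z)\big]\le2\mathfrak R_K .$$

The first term on the right of (3) has expectation $\sum_jq_j\mathbb E\Lambda_j(\mathcal A(S_j))$. Adding $\sum_jq_j\hat R_j(h_0)$ to both sides completes the proof. ∎

## Appendix B. Proof of Theorem 2

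We replace $H$ by its closure under pointwise convergence, which is compact and metrizable. The parameters $v,\ell,u$ depend only on finite patterns, so they do not change. The optimal risks do not change either, by dominated convergence.

A function $g$ is *$d$-consistent* with a class $V$ if, on every set of at most $d$ points, it agrees with some member of $V$.

### A. Private selection

**Lemma 1.** *Let $G\subseteq\{0,1\}^\Omega$ have $\mathrm{Ldim}(G)\le d$, where $d\geq1$. Suppose each data set $S$ determines sets $V_0(S)\subseteq V_1(S)\subseteq\dots\subseteq G$, not all empty, with $V_\tau(S)\subseteq V_{\tau+1}(S')$ for neighbors $S,S'$. Let $\tau_0$ be the first index with $V_{\tau_0}(S)\ne\emptyset$. For $\epsilon_0,\delta_0\in(0,1]$, there is a countably supported random pair $(\tau,g)$ such that $g$ is $(\epsilon_0,\delta_0)$-private, $g$ is $d$-consistent with $V_\tau(S)$, and*

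$$\mathbb E[\tau-\tau_0]\le\frac2{\epsilon_0}\Big(1+d\ln\frac{56(d+1)}{\delta_0}\Big).$$

*Proof.* Put $B=4(d+1)$ and $\eta=\delta_0/14$.

*Cells and covers.* For $V\subseteq G$, a *cell* of rank $r\in\{-1,\dots,d\}$ is a pair $(A,r)$. Here $A\subseteq\{0,1\}^\Omega$ is a subcube fixing at most $d-r$ coordinates, and $\mathrm{Ldim}(V\cap A)\le r$. The cost of the cell is $B^r$.

If $r\ge0$, then (F4) supplies a *center* $g:\Omega\to\{0,1\}$ such that, for each $\omega$, the set $A\cap\{f:f(\omega)\ne g(\omega)\}$ is empty or forms a cell of rank $r-1$.

A *cover* is a finite family of cells whose subcubes cover $\{0,1\}^\Omega$. The whole cube with rank $d$ is a cover of cost $B^d$. All costs are multiples of $1/B$, so a cheapest cover exists. For each $V$, fix a cheapest cover together with its centers. Let $\mathcal P_V$ be its cells of nonnegative rank, with ranks $r_P$ and centers $g_P$.

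*A packing inequality.* For every cell $(A',r')$ for $V$,

$$\Sigma:=\sum_{P\in\mathcal P_V:\ g_P\in A'}B^{r_P}\le\tfrac43B^{r'} .\tag{4}$$

To see this, take a cell $P$ in the sum. Each point of its subcube either lies in $A'$ or differs from $g_P$ on one of the at most $d+1$ coordinates fixed by $A'$. We may therefore replace all these cells by $(A',r')$ and, for each $P$, at most $d+1$ cells of rank $r_P-1$. Minimality gives $\Sigma\le B^{r'}+\Sigma/4$, which is (4).

Taking $r'=-1$ in (4) shows that every center $g_P$ is $d$-consistent with $V$.

*Approximate monotonicity.* Let $\mu_V$ be the measure that puts mass $(B/\eta)^{r_P}$ on $g_P$ for each $P\in\mathcal P_V$. Then $\mu_\emptyset=0$. For $V\neq\emptyset$, its total mass satisfies $1\le\|\mu_V\|\le(B/\eta)^d$. We claim that for $V\subseteq V'$ and every set $E$,

$$\mu_V(E)\le\mu_{V'}(E)+2\eta\|\mu_{V'}\| .\tag{5}$$

Assign each $P\in\mathcal P_V$ to a cell $(A',r')$ of the cover for $V'$ that contains $g_P$. That cell is also a cell for $V$. By (4), every cell assigned to it has rank at most $r'$, and at most one has rank exactly $r'$.

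If $r_P=r'$, then $g_P$ equals the center $g'$ of $(A',r')$. Otherwise, for some $\omega$, the function $g_P$ would lie in $A'\cap\{f:f(\omega)\ne g'(\omega)\}$. This is a cell of rank $r'-1$, contradicting (4).

The remaining cells assigned to $(A',r')$ have total $\mu_V$-weight at most $\eta^{-(r'-1)}\cdot\frac43B^{r'}\le2\eta(B/\eta)^{r'}$. Summing over the cells for $V'$ proves (5).

*The mechanism.* Draw $(\tau,g)$ with probability proportional to $e^{-\epsilon_0\tau/2}\mu_{V_\tau(S)}(\{g\})$. Put $M_S=\sum_\tau e^{-\epsilon_0\tau/2}\mu_{V_\tau(S)}$. For neighbors, (5) gives

$$M_S(E)\le e^{\epsilon_0/2}\big(M_{S'}(E)+2\eta\|M_{S'}\|\big),\qquad \|M_{S'}\|\le e^{\epsilon_0/2}(1+2\eta)\|M_S\| .$$

Hence

$$\Pr_S[g\in E]\le e^{\epsilon_0}(1+2\eta)\big(\Pr_{S'}[g\in E]+2\eta\big)\le e^{\epsilon_0}\Pr_{S'}[g\in E]+14\eta .$$

Finally, the bounds on $\|\mu_V\|$ give $\Pr[\tau-\tau_0\ge\Delta]\le(B/\eta)^de^{-\epsilon_0\Delta/2}$ for integers $\Delta\geq0$. Summing the minimum of this bound and one over $\Delta\geq1$ proves the expectation bound. ∎

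### B. A single-client learner

Set $\gamma=\alpha/24$ and $m=\lceil Cv\gamma^{-1}\ln(2/\gamma)\rceil$. Choose $C$ so that (F3) applies to systems of VC dimension $v$ and to their symmetric differences.

**Lemma 2.** *Let $\Omega\subseteq X\times Z$, and let $g:\Omega\to\{0,1\}$ be $m$-consistent with $H|_\Omega$. There is a finitely supported distribution $\pi_g$ on $H$ such that $\Pr_{h\sim\pi_g}[h(\omega)\ne g(\omega)]\le2\gamma$ for every $\omega\in\Omega$.*

*Proof.* Let $P$ be a distribution on a finite set $\Omega_0\subseteq\Omega$. The sets $\{h\ne g\}$, for $h\in H$, have VC dimension at most $v$. Choose $m$ points for which the conclusion of (F3) holds. Some $h\in H$ agrees with $g$ on these points, and so $P(h\ne g)\le\gamma$.

By the minimax theorem, some distribution on $H$ disagrees with $g$ with probability at most $\gamma$ at each point of $\Omega_0$. Take a weak subsequential limit as $\Omega_0$ increases to $\Omega$. The events $\{h:h(\omega)\ne g(\omega)\}$ are both open and closed, so the bound holds at every $\omega\in\Omega$.

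These events form a system of finite VC dimension, by duality. By (F2), some finite sample from the limit distribution approximates all their probabilities within $\gamma$. Let $\pi_g$ be its empirical law. ∎

**Lemma 3.** *Suppose*
$$T\ge C\,\frac{v\ell\ln(1/\alpha)}{\alpha^2\epsilon_0}\ln\frac{v\ell}{\alpha\delta_0}.$$
*Then there is an $(\epsilon_0,\delta_0)$-private single-client algorithm $\mathcal A$, with countable range in $H$, such that $\mathbb E\hat R(\mathcal A(S))\le\min_{h\in H}\hat R(h)+\alpha/2$ for every $S=(x_t,z_t,y_t)_{t\le T}$.*

*Proof.* Draw slots $t_1,\dots,t_m$ independently and uniformly, and let $\Omega=\{x_{t_1},\dots,x_{t_m}\}\times Z$. This set does not depend on the global observations. Running an optimal online predictor separately for each of these local features shows that $\mathrm{Ldim}(H|_\Omega)\le d:=m\ell$.

Apply Lemma 1 to the sets

$$V_\tau=\{h|_\Omega:\ h\in H,\ T\hat R(h)\le\tau\},$$

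and output $\hat h\sim\pi_g$. The distribution $\pi_g$ is fixed as a function of $\Omega$ and $g$, so $\hat h$ is private. There are countably many data sets, so the range is countable.

Since $d\ge m$, some $h'\in H$ with $\hat R(h')\le\tau/T$ agrees with $g$ at all the points $(x_{t_i},z_{t_i})$. By Lemma 2, $\hat h$ and $h'$ disagree on an expected fraction at most $2\gamma$ of these points.

Apply (F3) to the empirical distribution of $S$ and the disagreement sets of pairs in $H$. The expected fraction of all $T$ slots on which $\hat h$ and $h'$ disagree is then at most $4\gamma+\gamma+\gamma=\alpha/4$, where the last term covers the failure event. Hence

$$\mathbb E\hat R(\hat h)\le\min_{h\in H}\hat R(h)+\frac{\mathbb E[\tau-\tau_0]}T+\frac\alpha4 .$$

By Lemma 1 and the assumption on $T$, the middle term is at most $\alpha/4$. ∎

### C. Completion of the proof

For the 0–1 loss,

$$l(h,y)-l(h_0,y)=(1-2y)\big(\mathbf 1[h>h_0]-\mathbf 1[h_0>h]\big).$$

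Fix $(x_a,h_a)_{a\le K}$. As $z$ varies, each of the two indicators generates a family of vectors in $\{0,1\}^K$ of VC dimension at most $u$. The signs $1-2y_a$ are absorbed into $\sigma_a$, so (F2) gives $\mathfrak R_K\le C\sqrt{u/K}$.

Choose $K=\lceil Cu/\alpha^2\rceil$ so that $2\mathfrak R_K\le\alpha/8$, with $K=\infty$ if $u=\infty$. Put $\xi=\alpha/8$. If $N\le K$, run $\mathcal A$ for every client and broadcast the results. Otherwise run Algorithm 1.

In either case there are $K'=\min\{N,K\}\le CN_e/\alpha^2$ runs, and at most $\min\{N,2K\}$ clients upload. Choose $\epsilon_0,\delta_0$ by (F1) for $K'$ runs. The protocol is then $(\epsilon,\delta)$-private, and (2) implies the hypothesis of Lemma 3. Theorem 1 and Lemma 3 give

$$\mathbb E\sum_jq_j\hat R_j(f_j)\le\sum_jq_j\,\mathbb E\min_{h\in H}\hat R_j(h)+\frac{3\alpha}4\le\sum_jq_j\inf_{h\in H}R_j(h)+\frac{3\alpha}4 .$$

Every $f_j$ lies in $H$, so (F2) and (2) give $\mathbb E[R_j(f_j)-\hat R_j(f_j)]\le C\sqrt{v/T}\le\alpha/4$. ∎

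## Appendix C. Proof of Theorem 3

### A. The hard distributions

Let $k=N_e$, and write labels and predictions as $\pm1$. By Definition 3, there are $x_i,h_i,h_i'$ for $i\le k$ and points $z(b)$ for $b\in\{\pm1\}^k$ such that

$$h_i(x_i,z(b))>h_i'(x_i,z(b))\quad\Longleftrightarrow\quad b_i=1 .$$

Divide the clients into $k$ groups as evenly as possible. Group $i$ has total weight $w_i\le2/k$.

Given $\theta\in[-1,1]^k$, generate slot $t$ as follows. Draw $b_t$ uniformly, and draw independent signs $r_{ti}$ with means $\theta_i$. Set $z_t=z(b_t)$, and give every client in group $i$ the record $(x_i,\,b_{ti}r_{ti})$.

A classifier $f$ then has risk $\frac12-\frac12\theta_i\phi_i(f)$ for this group, where

$$\phi_i(f)=\mathbb E_b\big[b_if(x_i,z(b))\big]\in[-1,1].$$

The quantity $b_i(h_i-h_i')(x_i,z(b))$ equals $2$ when $b_i=1$ and is nonnegative otherwise. Thus $\phi_i(h_i)-\phi_i(h_i')\ge1$, and

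$$\max\{\theta_i\phi_i(h_i),\theta_i\phi_i(h_i')\}\ge\theta_i\,\frac{\phi_i(h_i)+\phi_i(h_i')}2+\frac{|\theta_i|}2 .$$

Let $\Phi_i$ be the average of $\phi_i(f_j)$ over group $i$. If the $\theta_i$ are i.i.d. and symmetric, every $\alpha$-learner therefore satisfies

$$\sum_iw_i\,\mathbb E[\theta_i\Phi_i]\ge\tfrac12\mathbb E|\theta_1|-2\alpha .\tag{6}$$

### B. Proof of part (a)

Take $\theta_i$ uniform on $[-\beta,\beta]$, where $\beta=16\alpha\le1/2$. Put $\psi_i=kw_i\Phi_i/2\in[-1,1]$. By (6), $\sum_i\mathbb E[\theta_i\psi_i]\ge\alpha k$.

The labels are uniform and independent of $(\theta,r)$. With the labels fixed, changing the row $r_t$ changes only $z_t$. Thus $\psi$ is an $(\epsilon,\delta)$-differentially private function of the rows $r_1,\dots,r_T$.

Let $F_i(\theta_i)=\mathbb E[\psi_i\mid\theta_i]$. Differentiating the likelihood gives

$$F_i'(\theta_i)=\mathbb E\Big[\psi_i\sum_t\frac{r_{ti}-\theta_i}{1-\theta_i^2}\ \Big|\ \theta_i\Big].$$

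Integration by parts gives $\mathbb E[(\beta^2-\theta_i^2)F_i'(\theta_i)]=2\mathbb E[\theta_i\psi_i]$. Define

$$A_t=\sum_i\psi_i\,\frac{\beta^2-\theta_i^2}{1-\theta_i^2}\,(r_{ti}-\theta_i).$$

Then $\sum_t\mathbb EA_t\ge2\alpha k$. The fraction lies in $[0,\beta^2]$, so $|A_t|\le2\beta^2k$.

Define $A_t'$ by the same formula, but compute $\psi$ after replacing $r_t$ by an independent copy, with the labels fixed. Conditional independence gives $\mathbb EA_t'=0$ and $\mathbb E(A_t')^2\le\beta^4k$. Applying privacy to the tails of the positive and negative parts yields

$$\mathbb EA_t\le(e^\epsilon-e^{-\epsilon})\,\tfrac12\mathbb E|A_t'|+4\delta\beta^2k\le\beta^2\big(2\epsilon\sqrt k+4\delta k\big).$$

Summing over $t$ and substituting $\beta=16\alpha$ proves (a). ∎

### C. Proof of part (b)

Give all clients the same records and return the model of a random client. This is a private single-client $\alpha$-learner. The no-free-lunch theorem then gives $v<\infty$.

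Fix $x$. We build a learner for $H_x$ that protects entire examples. Let $D$ be a realizable distribution on $Z\times\{0,1\}$.

Take $T$ blocks, each with $\lceil32\ln(100T)\rceil$ examples, and draw fair labels $y_1,\dots,y_T$ independently of the data. Let $z_t$ be the first point in block $t$ with label $y_t$, or a fixed default point if there is none. Run the single-client learner on $(x,z_t,y_t)_{t\le T}$ to obtain $f$. Changing one input example changes at most one $z_t$ and no $y_t$, so $f$ is $(\epsilon,\delta)$-differentially private in the ordinary sense.

Suppose both labels have probability at least $1/32$ under $D$. Except with probability $0.01$, the constructed sample can be coupled to equal an i.i.d. sample from $D'$, the equal mixture of the two label-conditional distributions. The distribution $D'$ is realizable, and error under $D$ is at most twice the error under $D'$. By Markov's inequality, $f(x,\cdot)$ has error at most $1/32$ under $D$, except with probability $0.01+64\alpha\le0.02$.

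If instead one label has probability below $1/32$, a constant classifier has error below $1/32$.

Use the exponential mechanism [29], with privacy parameter $0.1$ and a constant number of fresh examples, to choose among $f(x,\cdot)$ and the two constants. With probability $0.99$, its choice has error within $1/32$ of the best of the three.

The resulting learner is $(0.1,\delta)$-differentially private and has error at most $1/16$ with probability at least $0.97$. It uses $n=O(T\ln(2T))$ examples. For small enough $c_0$, we have $c_0T^{-3}\le c_1/(n^2\ln n)$ for every $T$. By (F5), $\mathrm{Ldim}(H_x)$ is bounded by a function of $T$ alone. Hence $\ell<\infty$. ∎

## Appendix D. Proof of Theorem 4

Use the distributions of Appendix C with $\theta_i$ uniform on $\{\pm1\}$. The labels of group $i$ are then $\theta_ib_{\cdot i}$, where $b_{\cdot i}=(b_{ti})_{t\le T}$. The right side of (6) is at least $3/8$.

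Let $U$ be the set of groups that contain no participant. The other groups have total weight at most $2K/k\le1/8$, so

$$\mathbb E\sum_{i\in U}w_i\theta_i\Phi_i\ge\tfrac14 .\tag{7}$$

Condition on the participant set and on $(\theta_i,b_{\cdot i})_{i\notin U}$. This fixes the participants' records, while the bits $b_{ti}$ with $i\in U$ remain independent and uniform. Let $M$ be the broadcast, and put $I_i=I(M;b_{\cdot i})$, measured in nats under this conditioning.

*Each group needs information.* Fix $i\in U$ and a client $j$ in this group. Let $F(M,y)\in[-1,1]$ be the mean of $\phi_i(f_j)$ over the client's coins when its label vector is $y$. Since $\theta_i$ is independent of $(M,b)$,

$$\mathbb E[\theta_i\phi_i(f_j)]=\tfrac12\mathbb E\big[F(M,b_{\cdot i})-F(M,-b_{\cdot i})\big].$$

The right side would vanish if $M$ and $b_{\cdot i}$ were independent. By Pinsker's inequality, it is at most $\sqrt{2I_i}$. Combining this with (7), Jensen's inequality and $w_i\le2/k$ gives

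$$\mathbb E\sum_{i\in U}I_i\ge k/64 .\tag{8}$$

*Each slot supplies little information.* Write $b_{t,U}=(b_{ti})_{i\in U}$. Independence of the columns, and then of the rows, gives

$$\sum_{i\in U}I_i\le I\big(M;(b_{t,U})_{t\le T}\big)\le\sum_tI\big(M;b_{t,U}\mid(b_{s,U})_{s\ne t}\big).$$

Fix the other rows. Let $P_b$ be the law of $M$ when $b_{t,U}=b$, and let $Q$ be the average of these laws. Changing $b$ changes only $z_t$ in the center's input, so $P_b(E)\le e^\epsilon Q(E)+\delta$ for every event $E$.

It follows that the density $dP_b/dQ$ exceeds $2e^\epsilon$ with $P_b$-probability at most $2\delta$. This density is always at most $2^k$. Each term of the last sum is therefore at most

$$\ln(2e^\epsilon)+2\delta k\ln2\le2(1+\delta k).$$

With (8), this gives $T\ge k/(128(1+\delta k))$.

Finally, suppose $\delta\le c_0T^{-3}$. If $\delta k>1$, the bound gives $T\ge1/(256\delta)>T^3$, which is impossible. Hence $\delta k\le1$ and $T\ge k/256$. ∎
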